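# Agnostic Learning Using U-functions in Graphical Models of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning when the examples are drawn from a Markov random field. Existing extensions of the uniform-distribution theory to such fields rely on rapid mixing. We show that bounded treewidth suffices, whatever the strength of the interactions. Under any distribution on $\{0,1\}^n$ of treewidth $w$, with unknown graph and potentials, we learn halfspaces to error $\mathrm{opt}+\epsilon$ in time $n^{\tilde O(w/\epsilon^2)}$. The method also covers intersections of halfspaces, polynomial threshold functions and constant-depth circuits. Low-degree approximation cannot give this result, since a halfspace may need degree $\Omega(\log n)$ on a tree. For every minor-closed family of unbounded treewidth, we rule out polynomial statistical query algorithms.

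## 1 Introduction

Agnostically learning a halfspace is believed to be intractable without distributional assumptions (Daniely, 2016; Tiegel, 2023). On discrete domains, the classical positive results assume independent coordinates (Kalai et al., 2008; Blais et al., 2010). Many sources of data are far from independent. Consecutive states of a robot constrain each other strongly, as do the traits of related species.

Kanade and Mossel (2015) asked whether learnability under the uniform distribution carries over to Markov random fields. They obtained a result for halfspaces under an assumption on the spectrum of the Glauber dynamics. Closest to our work, Chandrasekaran et al. (2026) developed a theory of low-degree approximation under robust mixing conditions. Strong interactions destroy mixing even on a path. To our knowledge, no polynomial-time agnostic learner for halfspaces was known that works under every tree-structured distribution.

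We answer the question for all fields of bounded treewidth, with no condition on the potentials. We use conditional expectations that resemble the $U$-function, which Lancewicki and Mansour (2025) introduced for reinforcement learning with one observed loss per trajectory.

**Summary of Contributions.**

- We agnostically learn halfspaces in time $n^{\tilde O(w/\epsilon^2)}$ under every unknown distribution on $\{0,1\}^n$ of treewidth $w$. For fixed $w$, this matches the known exponent for the uniform distribution up to logarithmic factors in $1/\epsilon$.
- We derive this from a general theorem that transfers noise sensitivity bounds from the cube to bounded treewidth.
- We give a tree-structured distribution under which a halfspace has no nontrivial $L_1$ approximation of degree $o(\log n)$.
- We prove a superpolynomial statistical query (SQ) lower bound for planar graphs, and hence for every minor-closed family of unbounded treewidth.

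Table 1 compares the assumptions with those of earlier work.

**Overview of techniques.** The $U$-function is the expected outcome of a whole trajectory, given one state and action. Lancewicki and Mansour observe that the part of the trajectory which the action cannot influence contributes an action-independent offset. This offset cancels when $U$-values are compared.

We generate a sample by a branching decision process of depth $O(\log n)$, and attach a conditional expectation, which we also call a $U$-function, to every rooted subtree of decisions. A similar cancellation, due to conditional independence, makes the iterated differences of these $U$-functions orthogonal, so they can replace the Fourier expansion. We then resample random blocks at all scales simultaneously. This shows that a halfspace is concentrated on subtrees with $\tilde O(1/\epsilon^2)\cdot\log n$ nodes. There are quasi-polynomially many sets of that size, but only polynomially many rooted subtrees.

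### 1.1 Related work

**Agnostic learning by $L_1$ regression** is due to Kalai et al. (2008). The exponent $\tilde O(1/\epsilon^2)$ for the uniform distribution follows from Diakonikolas et al. (2010). Blais et al. (2010) treat product distributions, using the Efron–Stein decomposition and a symmetrization that we also use. Smoothing before truncating, to improve the $L_1$ error, is an idea of Feldman et al. (2020).

**Other dependent distributions** have been handled when they are permutation invariant (Wimmer, 2010) or described by a shallow decision tree (Blanc et al., 2023). Heidari and Khardon (2025) learn DNFs with membership queries under a restricted class of tree networks.

**Graphical model techniques** supply our recursive separators, which are those of recursive conditioning (Darwiche, 2001). Conditional independence indexed by a lattice of sets is classical (Andersson and Perlman, 1993). Our structure learning step adapts the low-order mutual information tests of Chechetka and Guestrin (2007).

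*Table 1: Agnostic learning of halfspaces on $\{0,1\}^n$.*

| Work | Distributions | Further assumptions | Features |
|---|---|---|---|
| Kalai et al. (2008) | uniform | none | monomials |
| Blais et al. (2010) | product | none | monomials |
| Kanade and Mossel (2015) | bounded-degree Ising | mixing, discrete spectrum | Glauber eigenfunctions |
| Chandrasekaran et al. (2026) | graphical models | robust mixing | monomials |
| **Theorem 2** | bounded treewidth | none | $U$-functions |

## 2 Preliminaries

The domain is $[q]^n$, with $n,q\ge2$. A distribution *factorizes* over a graph $G$ on $[n]$ if it is proportional to a product of nonnegative functions, each depending on a clique of $G$. Zeros are allowed. It has *treewidth at most $w$* if it factorizes over a graph of treewidth at most $w$. We take $w\ge1$.

A *halfspace* is a function $\mathrm{sign}(L(x)-\theta)$, where $L(x)=\sum_i\ell_i(x_i)$. In a *degree-$d$ threshold function*, each summand may depend on $d$ coordinates. Circuits take the indicators $\mathbb I\{x_i=a\}$ as inputs.

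**Learning protocol.** The learner receives i.i.d. pairs $(x,y)\in[q]^n\times\{\pm1\}$. The marginal of $x$ is $\mu$, and the labels are arbitrary. Let $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}=\min_{f\in\mathcal C}\mathrm{err}(f)$. Given $\epsilon,\delta\in(0,1/2)$, the learner *agnostically learns* the class $\mathcal C$ if its output satisfies $\mathrm{err}(h)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$.

**Noise sensitivity.** For a Boolean function $g$ on $\{\pm1\}^k$, let $\mathrm{NS}_\rho(g)=\Pr[g(\sigma)\ne g(\sigma')]$. Here $\sigma$ is uniform, and $\sigma'$ flips each of its bits independently with probability $\rho$.

Given $x,x'\in[q]^n$ and disjoint sets $B_1,\dots,B_k\subseteq[n]$, let $x^\sigma$ equal $x'$ on each $B_j$ with $\sigma_j=-1$, and $x$ elsewhere. Define
$$\nu_{\mathcal C}(\rho)=\sup\ \mathrm{NS}_\rho\big(\sigma\mapsto f(x^\sigma)\big),$$
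where the supremum is over $f\in\mathcal C$, the two points and the sets.

**Lemma 1.** For $\rho\in(0,1/2]$, the quantity $\nu_{\mathcal C}(\rho)$ is at most:

1. $O(\sqrt\rho)$ for halfspaces;
2. $O(\sqrt{\rho\log k})$ for intersections of $k\ge2$ halfspaces;
3. $O_d\big(\sqrt\rho\,\log^{O_d(1)}(2/\rho)\big)$ for degree-$d$ threshold functions;
4. $\rho\cdot O(\log s)^{t-1}$ for AND/OR circuits of size $s\ge2$ and depth $t\ge2$.

*Proof.* Each coordinate of $x^\sigma$ depends on at most one bit of $\sigma$. Hence $\sigma\mapsto f(x^\sigma)$ is a function of the same kind on the cube. For such functions, these bounds on $\mathrm{NS}_\rho$ are due to Peres (2004), Kane (2014a), Kane (2014b) and Boppana (1997), respectively. The last uses that $\mathrm{NS}_\rho$ is at most $\rho$ times the average sensitivity. ∎

**Additional notation.** We write $I(X;Y\mid Z)$ and $\mathrm{Ent}(X\mid Z)$ for the conditional mutual information and entropy of the coordinates indexed by these sets. Both are taken under $\mu$, in nats. The notation $\tilde O$ hides only factors polylogarithmic in $1/\epsilon$.

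## 3 The $U$-function of a Subtree

In an episodic MDP with total loss $L$, Lancewicki and Mansour (2025, Lemma 2) show that
$$\mathbb E[L\mid s_h=s,a_h=a]=Q_h(s,a)+W_h(s),$$
where $W_h$ does not depend on $a$. Our Lemma 2 is a similar statement for many decisions at once, and for outcomes that are not additive.

A *decomposition* is a rooted tree $\mathcal T$ with at most two children per node. Its nodes carry labels $Z_v\subseteq[n]$, possibly empty, which partition $[n]$. Each node $v$ splits the coordinates into three sets:

- the *block* $B_v$, which is the union of the labels of $v$ and its descendants;
- the *context* $C_v$, which is the union of the labels of its strict ancestors;
- the *outside* $O_v=[n]\setminus(B_v\cup C_v)$.

The *width* is $\max_v|Z_v|$. The *depth* is the largest number of nodes on a path from the root. A distribution $\mu$ *follows* $\mathcal T$ if, for some probability kernels $\kappa_v$,
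$$\mu(x)=\prod_v\kappa_v(x_{Z_v}\mid x_{C_v}).\tag{1}$$
We think of $x_{Z_v}$ as an action taken in state $x_{C_v}$.

For example, every Markov chain follows a decomposition of width 1 and depth $\lceil\log_2(n+1)\rceil$. Its root is labeled by the middle time, and the two halves are decomposed recursively.

For the rest of this section, $\mu$ follows $\mathcal T$. A *prefix* is a set $T$ of nodes that is closed under taking ancestors. It is either empty or a subtree containing the root. Write $x_T$ for the coordinates in its labels. The $U$-function of $f$ at $T$ is
$$U_Tf=\mathbb E_\mu[f\mid x_T].$$

The next lemma says that a quantity determined by the decisions in $R$ contributes an offset that ignores the decisions in $T\setminus R$.

**Lemma 2.** For all prefixes $T$ and $R$, we have $U_TU_R=U_{T\cap R}$.

*Proof.* Summing (1) from the leaves upward shows that the marginal of any prefix is the product of its kernels. For the prefix $T\cup R$, split this product over $T\cap R$, $T\setminus R$ and $R\setminus T$. The first two factors depend only on $x_T$, and the third only on $x_R$. Thus $x_{T\setminus R}$ and $x_{R\setminus T}$ are independent given $x_{T\cap R}$. It follows that $\mathbb E[g\mid x_T]=\mathbb E[g\mid x_{T\cap R}]$ for every function $g$ of $x_R$. Take $g=U_Rf$ and use the tower rule. ∎

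Let $P_v=U_R$, where $R$ consists of all nodes other than $v$ and its descendants. This operator averages out the block of $v$. By Lemma 2, the $P_v$ are commuting orthogonal projections on $L_2(\mu)$. Define
$$\Delta_T=\prod_{v\in T}(\mathrm{Id}-P_v)\prod_{v\notin T}P_v .$$

**Corollary 1.** Every $f$ has the orthogonal expansion $f=\sum_T\Delta_Tf$, where $T$ ranges over prefixes. The function $\Delta_Tf$ depends only on $x_T$, and $\|\Delta_Tf\|_\infty\le2^{|T|}\|f\|_\infty$. Moreover, $P_v\Delta_T$ equals $0$ if $v\in T$ and $\Delta_T$ otherwise.

*Proof.* Expanding $\mathrm{Id}=\prod_v\big(P_v+(\mathrm{Id}-P_v)\big)$ gives mutually orthogonal projections, indexed by all sets of nodes. If $u$ is a descendant of $v$, Lemma 2 gives $P_v(\mathrm{Id}-P_u)=0$. Hence only prefixes contribute.

For a prefix $T$, Lemma 2 also gives $\prod_{v\notin T}P_v=U_T$, so $\Delta_Tf$ depends only on $x_T$. Each factor $\mathrm{Id}-P_v$ at most doubles the supremum norm. The last claim follows from $P_v^2=P_v$. ∎

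When $T$ is the path from the root to $v$, the term $\Delta_Tf=U_Tf-U_{T\setminus\{v\}}f$ is the advantage of the action at $v$. For an additive $L$, these are the only nonconstant terms, because each $\ell_i$ is annihilated by $\mathrm{Id}-P_v$ whenever $i\notin B_v$. So $L-\mathbb EL$ is a sum of advantages, which is the identity behind the value difference lemma. Thresholding $L$ creates further terms, and we bound these next.

## 4 Known Structure

Suppose that a decomposition is given and its kernels are unknown. We regress on a space that contains the $U$-functions of all small prefixes, whatever the kernels are.

> **Algorithm 1: Regression on $U$-functions**
>
> **Input:** a decomposition $\mathcal T$, a size bound $m$, and labeled examples.
>
> 1. Let $\Phi$ consist of the indicators $\mathbb I\{x_T=z\}$, for all prefixes with $|T|\le m$ and all values $z$.
> 2. By linear programming, find $\hat p\in\mathrm{span}(\Phi)$ minimizing the empirical mean of $|y-\hat p(x)|$.
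> 3. Output $\mathrm{sign}(\hat p-t)$, with $t\in[-1,1]$ minimizing the empirical error.

For a depth bound $D$, set
$$r=\lceil8\ln(3/\epsilon)\rceil,\qquad m=\lceil2D/\rho\rceil,\qquad\tau=\frac{\epsilon}{9\cdot8^m},\tag{2}$$
where $\rho\in(0,1/2]$ is any number with $\nu_{\mathcal C}(\rho)\le\epsilon/(6r)$.

**Theorem 1.** Let $\mathcal T$ have depth at most $D$ and width $b$. Suppose that $\mu$ is within total variation distance $\tau$ of a distribution that follows $\mathcal T$. Then Algorithm 1 agnostically learns $\mathcal C$, with time and sample size $\mathrm{poly}(n,q^{bm},1/\epsilon,\log(1/\delta))$.

The main step is an approximation lemma. Treating each level of the tree separately and taking a union bound would give halfspaces a size bound of order $D^2$, and hence quasi-polynomial time. We use one noise operator for all levels.

**Lemma 3.** Let $\mu$ follow a decomposition of depth at most $D$, and let $f\in\mathcal C$. There are coefficients $c_T\in[0,1]$ such that $p=\sum_{|T|\le m}c_T\Delta_Tf$ satisfies
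$$\mathbb E_\mu|f-p|\le2r\,\nu_{\mathcal C}(\rho)+(7/8)^r .$$

*Proof.* Mark each node independently with probability $1/(2D)$. Let $M$ be the set of marked nodes that have no marked strict ancestor. Their blocks are disjoint. Form $F\subseteq M$ by keeping each node of $M$ independently with probability $\rho$, and define
$$\mathsf N=\mathbb E_F\prod_{v\in F}P_v .$$

*Step 1: $\mathsf N$ changes $f$ little.* Fix $M$ and draw $x\sim\mu$. By (1), the blocks $(x_{B_v})_{v\in M}$ are independent given the remaining coordinates. Let $x'$ share those remaining coordinates and contain a conditionally independent copy of every block. Let $x^F$ equal $x'$ on the blocks of $F$, and $x$ elsewhere. Then
$$\Big(\prod_{v\in F}P_v\Big)f(x)=\mathbb E[f(x^F)\mid x,M,F].$$
By Jensen's inequality, $\|f-\mathsf Nf\|_1\le2\Pr[f(x)\ne f(x^F)]$.

Exchanging $x$ and $x'$ on any collection of blocks preserves their joint law. Make these exchanges according to a uniform $\sigma\in\{\pm1\}^M$. This shows that $(x,x^F)$ has the law of $(x^\sigma,x^{\sigma'})$, where $\sigma'$ is $\sigma$ with the bits in $F$ flipped. Given $M$, $x$ and $x'$, the probability that $f$ differs on this pair is $\mathrm{NS}_\rho(\sigma\mapsto f(x^\sigma))\le\nu_{\mathcal C}(\rho)$. Since $\mathsf N$ is an $L_1$ contraction, telescoping gives
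$$\|f-\mathsf N^rf\|_1\le2r\,\nu_{\mathcal C}(\rho).\tag{3}$$

*Step 2: $\mathsf N$ damps large prefixes.* By Corollary 1, $\mathsf N\Delta_T=\lambda_T\Delta_T$ with $\lambda_T=\Pr[F\cap T=\emptyset]$. Since $(1-\frac1{2D})^{D-1}\ge\frac12$, any distinct nodes $u,v$ satisfy
$$\frac{\rho}{4D}\le\Pr[v\in F]\le\frac{\rho}{2D},\qquad\Pr[u,v\in F]\le\Big(\frac\rho{2D}\Big)^2 .$$
Suppose that $|T|>m$. Put $X=|F\cap T|$ and $a=\rho|T|/(2D)\ge1$. Then $\mathbb EX\ge a/2$ and $\mathbb EX^2\le a+a^2\le2a^2$. By Cauchy–Schwarz,
$$1-\lambda_T=\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac18 .$$

*Step 3: truncation.* Take $c_T=\lambda_T^r$. Orthogonality and $\|f\|_2=1$ give
$$\|\mathsf N^rf-p\|_1^2\le\sum_{|T|>m}\lambda_T^{2r}\|\Delta_Tf\|_2^2\le(7/8)^{2r}.$$
Combining this with (3) proves the lemma. ∎

*Proof of Theorem 1.* A prefix with $t$ nodes is determined by $2t$ bits, which record in depth-first order which children of each node it contains. So there are at most $2\cdot4^m$ prefixes of size at most $m$, and $|\Phi|\le2(4q^b)^m$.

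Let $\tilde\mu$ follow $\mathcal T$ and be $\tau$-close to $\mu$. Apply Lemma 3 under $\tilde\mu$ to an optimal $f\in\mathcal C$, setting $\Delta_Tf=0$ at values of $x_T$ that have probability zero. By Corollary 1, the resulting $p$ lies in $\mathrm{span}(\Phi)$, and
$$\|f-p\|_\infty\le1+2\cdot4^m\cdot2^m\le3\cdot8^m .$$
The choices in (2) therefore give
$$\mathbb E_\mu|f-p|\le\mathbb E_{\tilde\mu}|f-p|+3\cdot8^m\tau\le\frac\epsilon3+\frac\epsilon3+\frac\epsilon3 .$$
The regression guarantee, Lemma 7 in Appendix B, completes the proof. ∎

## 5 Unknown Structure

Now the learner knows only $w$. The graph need not be identifiable from data, but Theorem 1 asks only for an approximate decomposition. We construct one greedily. Set
$$D=\lceil\log_{3/2}n\rceil+1,\qquad\eta=\frac{\tau^2}{wn^2D^2},$$
with $m$ and $\tau$ as in (2).

> **Algorithm 2: Regression on $U$-functions with an unknown graph**
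>
> 1. For all distinct $i,j$ and all $W\subseteq[n]\setminus\{i,j\}$ with $|W|\le2w$, compute an estimate $\hat I(i;j\mid W)$ to accuracy $\eta$.
> 2. For each $Z$ with $|Z|\le w+1$, form a graph $G_Z$ on $[n]\setminus Z$. Join $i$ and $j$ if $\hat I(i;j\mid W)>\eta$ for some such $W\supseteq Z$.
> 3. Run Algorithm 1 on $\mathcal T=\mathrm{Split}([n])$, with fresh examples.
>
> **Split$(B)$.** If $|B|\le w+1$, return a leaf labeled $B$. Otherwise:
>
> - Find $Z$ such that every component of $G_Z$ contains at most $|B|/2$ elements of $B$.
> - Group the components into two sides $Y_1,Y_2$, each containing at most $2|B|/3$ elements of $B$.
> - Return a node labeled $Z\cap B$, with a child $\mathrm{Split}(B\cap Y_i)$ for each nonempty $B\cap Y_i$.

**Theorem 2.** Let $\mu$ be any distribution on $[q]^n$ of treewidth at most $w$, and let $\rho$ be as in (2). Algorithm 2 agnostically learns $\mathcal C$ with time and sample size
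$$n^{O(w\log q/\rho)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta)).$$

Substituting Lemma 1 gives the following bounds.

**Corollary 2.** For $q=2$, the exponent of $n$ is:

- $O(w\,\epsilon^{-2}\log^2(1/\epsilon))$ for halfspaces;
- $\tilde O(w\,\epsilon^{-2}\log k)$ for intersections of $k$ halfspaces;
- $\tilde O_d(w\,\epsilon^{-2})$ for degree-$d$ threshold functions;
- $\tilde O(w/\epsilon)\cdot O(\log s)^{t-1}$ for circuits of size $s$ and depth $t$.

Theorem 2 also applies to trajectories. Under a Markov policy, the state-action pairs of an MDP with $S$ states, $A$ actions and horizon $H$ form a Markov chain. From arbitrary success or failure labels, one can therefore compete with the best thresholded aggregate loss in time $H^{\tilde O(\log(SA)/\epsilon^2)}$.

To prove the theorem, fix a graph $G$ of treewidth at most $w$ over which $\mu$ factorizes. The next two lemmas assume that all estimates in step 1 are accurate. They use the standard facts collected in Lemma 6.

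**Lemma 4.** Let $|Z|\le w+1$. Every component of $G_Z$ lies inside a component of $G-Z$. If $Y_1,Y_2$ partition $[n]\setminus Z$ and no edge of $G_Z$ joins them, then $I(Y_1;Y_2\mid Z)\le2nw\eta$.

*Proof.* If $Z$ separates $i$ from $j$ in $G$, so does every $W\supseteq Z$ that avoids them. Then $I(i;j\mid W)=0$, so $i$ and $j$ are not joined. This proves the first claim.

Given $x_Z$, the other coordinates factorize over $G-Z$. Take the ordering and the parent sets $\pi(i)$ of Lemma 6(c) for this graph. Let $\pi'(i)$ be the set of parents on the same side as $i$. By the chain rule, and because conditioning reduces entropy,
$$\mathrm{Ent}(Y_1\cup Y_2\mid Z)=\sum_{i\notin Z}\mathrm{Ent}(i\mid\pi(i)\cup Z),$$
$$\mathrm{Ent}(Y_1\mid Z)+\mathrm{Ent}(Y_2\mid Z)\le\sum_{i\notin Z}\mathrm{Ent}(i\mid\pi'(i)\cup Z).$$
Subtracting gives
$$I(Y_1;Y_2\mid Z)\le\sum_{i\notin Z}I\big(i;\,\pi(i)\setminus\pi'(i)\mid\pi'(i)\cup Z\big).$$
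The chain rule expands each summand into at most $w$ terms $I(i;j\mid W)$. In each term, $j$ is on the other side, $W\supseteq Z$, and $|W|\le2w$. Since $i$ and $j$ are not joined, each term is at most $2\eta$. ∎

**Lemma 5.** Split returns a decomposition of width at most $w+1$ and depth at most $D$. Some distribution that follows it is within total variation distance $\tau$ of $\mu$.

*Proof.* A suitable $Z$ always exists, by Lemma 6(a) and the first claim of Lemma 4. If some component contains at least $|B|/3$ elements of $B$, take it as $Y_1$. Otherwise add components to $Y_1$ until it contains at least $|B|/3$ elements of $B$ or none remain. In both cases each side contains at most $2|B|/3$ elements of $B$. This gives the depth bound. Blocks at the same level are disjoint and nonempty, so there are at most $nD$ nodes.

Let $e_v=I(B_v;O_v\mid C_v)$, which is zero at the root. Let $u$ be a child of $v$, and put $B'=B_v\setminus(Z_v\cup B_u)$. Then $C_u=C_v\cup Z_v$ and $O_u=O_v\cup B'$, so
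$$e_u=I(B_u;O_v\mid C_v\cup Z_v)+I\big(B_u;B'\mid[n]\setminus(B_u\cup B')\big).$$
The first term is at most $e_v$, because $B_u\cup Z_v\subseteq B_v$.

For the second term, let $Z,Y_1,Y_2$ be the sets chosen at $v$, with $B_u\subseteq Y_1$ and $B'\subseteq Y_2$. The conditioning set is $Z\cup(Y_1\setminus B_u)\cup(Y_2\setminus B')$. Two applications of the chain rule bound the term by $I(Y_1;Y_2\mid Z)\le2nw\eta$. By induction, $e_v\le2nwD\eta$ for every node.

Define $\tilde\mu(x)=\prod_v\mu(x_{Z_v}\mid x_{C_v})$, with arbitrary kernels on contexts of probability zero. List the nodes with ancestors first, and let $E_v$ be the union of the labels preceding $v$. Since $E_v\setminus C_v\subseteq O_v$,
$$\mathrm{KL}(\mu\,\|\,\tilde\mu)=\sum_vI(Z_v;E_v\setminus C_v\mid C_v)\le\sum_ve_v\le2n^2wD^2\eta=2\tau^2 .$$
Pinsker's inequality gives the claim. ∎

*Proof of Theorem 2.* Each mutual information in step 1 is a signed sum of four entropies of at most $2w+2$ coordinates. If two distributions on $K$ points are at $\ell_1$ distance $t\le1/2$, their entropies differ by at most $t\ln(K/t)$ (Cover and Thomas, 2006, Theorem 17.3.3). By Hoeffding's inequality and a union bound, plug-in estimates from $\mathrm{poly}(n,q^w,1/\eta,\log(1/\delta))$ examples are all accurate with probability at least $1-\delta/2$.

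Building the graphs and running Split takes time $n^{O(w)}$. By Lemma 5, Theorem 1 applies with $b\le w+1$ and failure probability $\delta/2$. Finally, $m=O(\log n/\rho)$, so $q^{bm}=n^{O(w\log q/\rho)}$ and $1/\eta=n^{O(1/\rho)}/\epsilon^2$. ∎

## 6 Lower Bounds

Our features have degree of order $\log n$. The first lower bound shows that this is necessary, already on trees.

**Theorem 3.** There is a constant $c>0$ with the following property. For infinitely many $n$, there are a distribution of treewidth 1 on $\{0,1\}^n$ and a halfspace $f$ such that every polynomial $p$ of degree at most $c\log n$ has $\mathbb E|f-p|\ge1-o(1)$.

The zero polynomial has error 1. So including all monomials up to a useful degree requires $n^{\Omega(\log n)}$ features. In the construction, $f$ reads the rightmost surviving leaf of a branching process. Recognizing that leaf requires inspecting $\Omega(\log n)$ disjoint subtrees.

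The second lower bound shows that planarity and bounded degree cannot replace treewidth. An SQ algorithm accesses the data only through expectations of $[-1,1]$-valued functions of $(x,y)$, each answered up to a given tolerance.

**Theorem 4.** Fix any $c>0$. No SQ algorithm making $n^c$ queries of tolerance $n^{-c}$ agnostically learns halfspaces, with $\epsilon=1/4$ and $\delta=1/3$, under all distributions on $\{0,1\}^n$ that factorize over planar graphs of maximum degree 6. This holds even when $\mu$ is known.

Both proofs are in Appendix A. A minor-closed family of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986b). Theorems 2 and 4 therefore give a dichotomy.

**Corollary 3.** Consider the distributions on $\{0,1\}^n$ that factorize over graphs in a minor-closed family. If the family has bounded treewidth, halfspaces are agnostically learnable in polynomial time for every fixed $\epsilon$. Otherwise, no polynomial SQ algorithm exists for $\epsilon=1/4$.

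## 7 Discussion and Future Work

Conditional independence along a decomposition gives an orthogonal expansion for strongly dependent data. Through it, bounded treewidth can take the place of mixing in agnostic learning.

Two questions remain. First, we do not know whether the factor $w\log q$ must appear in the exponent of $n$. A running time of $(nq^w)^{\mathrm{poly}(1/\epsilon)}$ for halfspaces would be polynomial in both the horizon and the size of an MDP.

Second, Theorem 2 assumes that all variables are observed. If the model is known, hidden variables can be sampled given each example, and the theorem then gives a randomized classifier. Unknown hidden Markov models are not covered.

## Appendix A: Proofs of the Lower Bounds

### A.1 Proof of Theorem 3

**The distribution.** Take a complete binary tree with $2^J$ leaves, numbered from left to right. Give each internal vertex $u$ an independent bit $b_u$ with $\Pr[b_u=1]=3/4$. Give each leaf $v$ an independent uniform sign $\xi_v$.

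The root has value 1. The left child of $u$ has value $x_u$, and the right child has value $x_ub_u$. Attach to each leaf $v$ one more vertex $v^+$, with value $x_v(1+\xi_v)/2$. These $n=3\cdot2^J-1$ values factorize over a tree.

**The halfspace.** Let
$$f=\mathrm{sign}\Big(\sum_{v\text{ leaf}}2^v(2x_{v^+}-x_v)\Big)=\xi_{v^\star},$$
where $v^\star$ is the rightmost leaf with value 1. This leaf is reached from the root by turning right at $u$ exactly when $b_u=1$.

Let $\Lambda_v$ be the set of vertices at which the path to $v$ turns left. Put $\alpha_v=(3/4)^{J-|\Lambda_v|}$ and $\beta_v=(1/4)^{|\Lambda_v|}$. Then
$$\mathbb I\{v^\star=v\}=x_v\prod_{u\in\Lambda_v}(1-b_u),\qquad\Pr[v^\star=v]=\alpha_v\beta_v .$$
Call $v$ *typical* if $\beta_v\le e^{-J/10}\alpha_v$. The variable $\ln(\beta_{v^\star}/\alpha_{v^\star})$ is a sum of $J$ i.i.d. terms with mean $\frac14\ln\frac14+\frac34\ln\frac43<-0.13$. So $v^\star$ is typical with probability $1-o(1)$. Hence $g=f\cdot\mathbb I\{v^\star\text{ is typical}\}$ satisfies $\mathbb E[fg]=1-o(1)$.

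**Correlation with a polynomial.** Let $p$ have degree at most $k=\lfloor J/400\rfloor$, with $J\ge400$. Put $c_v(b)=\mathbb E_\xi[p\,\xi_v]$. Then
$$\mathbb E[pg]=\sum_{v\text{ typical}}\mathbb E_b\Big[c_vx_v\prod_{u\in\Lambda_v}(1-b_u)\Big].$$
The right subtrees of the vertices in $\Lambda_v$ are disjoint. So each coordinate depends on at most one of the bits $(b_u)_{u\in\Lambda_v}$, and $x_v$ depends on none. With the other bits fixed, $c_vx_v$ thus has degree at most $k$ in these bits.

Write $1-b_u=(1+z_u)/4$, where $z_u=3-4b_u$ has mean zero and $|z_u|\le3$. Products of more than $k$ of these $z_u$ are orthogonal to $c_vx_v$. We may therefore replace $\prod_{u\in\Lambda_v}(1-b_u)$ by
$$\psi_v=\beta_v\sum_{Y\subseteq\Lambda_v,\,|Y|\le k}\ \prod_{u\in Y}z_u .$$
This function satisfies
$$|\psi_v|\le\beta_v(3eJ/k)^k\le\beta_v(1200e)^{J/400}\le\beta_ve^{J/40}.$$
We also have $\sum_{v\text{ typical}}\beta_v^2\le e^{-J/10}\sum_v\alpha_v\beta_v=e^{-J/10}$. So $\sum_{v\text{ typical}}\psi_v^2\le e^{-J/20}$ for every $b$.

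For fixed $b$, the function $p$ has degree at most $k$ in $\xi$. Any such function satisfies $\|p\|_2\le e^k\|p\|_1$ (O'Donnell, 2014, Theorem 9.22). By Bessel's inequality, $(\sum_vc_v^2)^{1/2}\le e^k\,\mathbb E_\xi|p|$. Cauchy–Schwarz now gives
$$|\mathbb E[pg]|\le e^{k-J/40}\,\mathbb E|p|\le e^{-J/50}\,\mathbb E|p| .$$
If $\mathbb E|p|>2$, then $\mathbb E|f-p|>1$. Otherwise $\mathbb E|f-p|\ge\mathbb E[(f-p)g]\ge1-o(1)$. ∎

### A.2 Proof of Theorem 4

We reduce from parities, in the spirit of Kalai et al. (2008). Choose a constant $k$ such that $d=\lceil4\sqrt k\rceil$ satisfies $3c(d+2)<k$.

**The distribution.** Fill an array with $N$ columns. Its first row $u\in\{0,1\}^N$ is uniform. Each later row copies the previous one and then adds one entry to a neighboring entry, modulo 2.

Three such steps exchange two neighbors. Hence any nonempty parity of at most $d$ bits of $u$ can be written into an entry in $O(dN)$ steps, and those steps can then be undone. Do this for every such parity. The resulting array $x$ has $n=O_d(N^{d+2})$ entries.

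Each entry below the first row is determined by the entry above it and at most one neighbor of that entry. So $x$ factorizes over the grid with one diagonal added between each two consecutive rows. This graph is planar and has maximum degree at most 6.

**The labels.** For a set $Y\subseteq[N]$ of size $k$, let the label be $\chi_Y=(-1)^{\sum_{i\in Y}u_i}$. By Chebyshev's inequality, $\sum_{i\in Y}u_i$ is within $2\sqrt k$ of $k/2$ with probability at least $15/16$. That interval contains at most $d+1$ integers. By interpolation, $\chi_Y$ agrees on this event with a polynomial of degree at most $d$ in $u$.

Such a polynomial is a linear combination of parities of at most $d$ bits, and hence an affine function of $x$. Therefore $\mathrm{opt}\le1/16$. A successful hypothesis has error at most $5/16$, so its correlation with $\chi_Y$ is at least $3/8$.

**The queries.** We use the argument of Blum et al. (1994). Fix the algorithm's randomness. Write a query as $\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$, and answer $\mathbb E\varphi_0$. The $\chi_Y$ are orthonormal. By Bessel's inequality, the answer is within tolerance for all but $n^{2c}$ sets $Y$. Likewise, the final hypothesis has correlation at least $3/8$ with at most 7 of them.

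For a uniform $Y$, the success probability is thus at most $(n^{3c}+7)/\binom Nk$. By the choice of $k$, this tends to zero as $N$ grows. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 6.** Let $G$ have treewidth at most $w$.

(a) For every vertex set $B$, there is a set $Z$ with $|Z|\le w+1$ such that each component of $G-Z$ contains at most $|B|/2$ elements of $B$ (Robertson and Seymour, 1986a).

(b) Under a distribution that factorizes over $G$, two vertex sets separated by $W$ are independent given $x_W$ (Lauritzen, 1996, Proposition 3.8).

(c) There are an ordering of the vertices and sets $\pi(i)$ of at most $w$ earlier vertices with the following property. Under every distribution that factorizes over $G$, the law of $x_i$ given all earlier coordinates depends only on $x_{\pi(i)}$.

*Proof of (c).* Extend $G$ to a chordal graph whose cliques have size at most $w+1$. Order its vertices so that the earlier neighbors $\pi(i)$ of each vertex form a clique. The claim holds for the last vertex, since all factors that contain it are supported on it and its neighbors. Summing out that vertex creates a factor on a clique, so induction applies. ∎

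**Lemma 7** (after Kalai et al., 2008). Let $f$ be $\{\pm1\}$-valued. Suppose that $p\in\mathrm{span}(\Phi)$ satisfies $\mathbb E_\mu|f-p|\le\epsilon$ and $\|f-p\|_\infty\le\Gamma$, where $\Gamma\ge1$. With $O\big((|\Phi|+\Gamma^2\log(1/\delta))/\epsilon^2\big)$ examples, steps 2 and 3 of Algorithm 1 return $h$ with $\mathrm{err}(h)\le\mathrm{err}(f)+\epsilon$, with probability at least $1-\delta$.

*Proof.* A uniform threshold $t\in[-1,1]$ misclassifies $(x,y)$ with probability at most $|y-\hat p(x)|/2$. Writing hats for empirical averages, the optimality of $t$ and $\hat p$ gives
$$\widehat{\mathrm{err}}(h)\le\tfrac12\hat{\mathbb E}|y-\hat p|\le\tfrac12\hat{\mathbb E}|y-p|\le\widehat{\mathrm{err}}(f)+\tfrac12\hat{\mathbb E}|f-p| .$$
By Hoeffding's inequality, each term on the right exceeds its mean by at most $\epsilon/6$. Thresholds of functions in $\mathrm{span}(\Phi)$ have VC dimension at most $|\Phi|+1$, so $\mathrm{err}(h)\le\widehat{\mathrm{err}}(h)+\epsilon/6$. Each of these three bounds fails with probability at most $\delta/3$. Adding them proves the lemma. ∎
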